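# EXPONENTIAL STALLING OF THE PIECEWISE-LINEAR LEAST-INDEX RULE IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Fourer extended Bland's least-index rule to the simplex algorithm for piecewise-linear programming, and proved that the extension is finite. This paper shows that its iterations cannot be bounded by any polynomial in the number of bases. Suitably numbered programs are constructed that have $n$ variables, $n-2$ equations and one breakpoint per variable. They have only $n(n-1)/2$ bases, yet the rule returns to one basis $2^{\Omega(n)}$ times before it reduces the objective. The bound holds for every permitted choice of leaving variable, provided that any wrong slopes passed over by the choice are corrected. It applies to the fitting of a straight line by weighted least absolute deviations, and its dimension, two, is the smallest possible. For the long-step form of the rule, it is PSPACE-complete to predict which optimal solution of a two-dimensional program will be returned.

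*Key words:* Piecewise-linear programming, simplex methods, degeneracy, Bland's rule, $l_1$ estimation, computational complexity.

## 1. Introduction

In linear programming, Bland's rule [5] guarantees that no basis is visited twice. The number of bases therefore bounds the number of iterations. For $m$ equations in $n$ nonnegative variables, this bound is polynomial whenever the *dimension* $d=n-m$ is fixed.

Fourer [9] carried both the lexicographic rule and Bland's rule over to piecewise-linear programs. His lexicographic rule still never repeats a basic solution of the perturbed program. His version of Bland's rule, called Rule I, also terminates, but its decisions depend on a slope that is remembered for each degenerate basic variable. The termination theorem excludes the recurrence of a basis together with all of these slopes. It does not settle how often the basis alone may recur.

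The answer found here is that a basis may recur exponentially often, even when $d=2$. On the programs constructed below, the lexicographic rule needs fewer than $n^2/2$ iterations and Rule I needs $2^{\Omega(n)}$. The remembered slopes can moreover hold the working storage of a PSPACE-hard computation.

The closest earlier lower bounds work by visiting many different bases. Following Klee and Minty [11], Avis and Chvátal [3] showed that Bland's rule is exponential when the dimension grows. In fixed dimension, Amenta and Ziegler [2] obtained paths of length $\Theta(n^{\lfloor d/2\rfloor})$ on polytopes. Fukuda and Kaluzny [10] obtained $\Omega(n^d)$ pivots for the least-index criss-cross method, which, like the piecewise-linear algorithm, moves on an arrangement of hyperplanes. Hardness of predicting simplex paths was established by Adler, Papadimitriou and Rubinstein [1], Disser and Skutella [6], and Fearnley and Savani [8], all in growing dimension. In fixed dimension, neither a superpolynomial bound nor a comparable hardness result can be obtained from paths that repeat no basis.

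### Outline

The rest of this introduction states Rule I and gives two elementary upper bounds. Section 2 interprets degenerate iterations in two dimensions as the balancing of weights on a beam. Section 3 arranges the weights to form a binary counter, and deduces the exponential bound (Theorems 1 and 2). Section 4 alters the counter so that the long-step form of the rule evaluates a quantified formula (Theorem 3).

### Programs and rates

A *piecewise-linear program* (P-LP) minimizes $\sum_i f_i(x_i)$ subject to $Ax=b$, where $A$ is $m\times n$ of rank $m$. Here each $f_i$ is finite, convex and piecewise-linear, with finitely many breakpoints. A basic solution holds $n-m$ nonbasic variables at breakpoints. Each basic variable carries a slope $c_i$ of $f_i$ at its current value. A basic variable that lies at a breakpoint is *degenerate*, and carries one of the two adjacent slopes.

Pushing a nonbasic variable $x_p$ up or down defines a direction $z$, with $Az=0$, that leaves the other nonbasic variables fixed. When $z_i\ne0$, the *correct* slope of $x_i$ is the slope on the side toward which $z$ moves it. Give $x_p$ its correct slope, and define the *nominal rate*
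$$D_0=\sum_{z_i\neq 0} c_i z_i .$$
Up to a positive factor, this is the quantity $d^+_{Np}$ or $-d^-_{Np}$ of [9]. The variable $x_p$ is *eligible* if $D_0<0$ for one of its two directions. By convexity this cannot happen for both.

Let $i_1<\dots<i_s$ index the basic variables that have $z_i\neq0$ and carry the *wrong* slope. Write $D_j$ for the rate obtained after the first $j$ of these slopes are corrected. Then
$$D_0<D_1<\dots<D_s ,$$
and $D_s$ is the *true rate* of change of the objective along $z$.

### The least-index rule

In this notation, an iteration under Rule I [9, (3.8)–(3.13)] is as follows.

1. If no variable is eligible, stop with an optimal solution. Otherwise let the lowest-numbered eligible variable $x_p$ enter.
2. If $D_s<0$, take an ordinary nondegenerate step, to a breakpoint up to which the objective strictly decreases (or detect unboundedness).
3. If $D_s\ge0$, choose any $h$, $1\le h\le s$, such that $D_{h-1}\le0$. The variable numbered $q=i_h$ leaves, and $x_p$ becomes basic with its correct slope. The other basic slopes numbered above $q$ are unchanged.

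Theorem 2 of [9] asserts that every sequence of such iterations is finite. Its updating formula does not restrict the slopes numbered below $q$. **Throughout this paper, step 3 is understood to correct the slopes $i_1,\dots,i_{h-1}$ that it passes over, and to change no others.**

Two choices of $h$ are of special interest. The *short form* always takes $h=1$. It passes over nothing, so the convention is immaterial to it. The *long form* takes the first $h$ for which $D_h\ge0$. It is the degenerate case of the long step familiar from Barrodale and Roberts [4], with tied breakpoints taken in order of index.

A *stall* is a sequence of consecutive degenerate iterations.

**Property 1.** *A stall of Rule I has at most $2^m\binom nm$ iterations. If $d=1$, it has at most $m$.*

**Proof.** The solution is constant during a stall, so there are at most $2^m\binom nm$ combinations of a basis and its slopes. If one recurred, the intervening choices could be repeated forever, contrary to the termination theorem.

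If $d=1$, the only directions are $\pm z$. After a degenerate iteration in direction $z$, the nominal rate of $x_q$ in direction $-z$ is $-D_{h-1}\geq0$. The next iteration must therefore use $z$ again, with fewer wrong slopes. At most $m$ slopes were wrong at the outset. □

## 2. Sweeps

All of the examples belong to one simple family of two-dimensional programs. This section describes the family, and then groups the iterations of Rule I into *sweeps*. Under a condition that is easily checked, the outcome of a sweep does not depend on the choices made in step 3.

### Weights on a beam

Let *items* $1,\dots,n$ have distinct *positions* $\sigma_i$ and positive *weights* $w_i$. The last item, the *anchor*, has $\sigma_n=0$ and $w_n=1$. Consider the program
$$
\begin{aligned}
\text{Minimize}\quad &\sum_{i=1}^n w_i\max\{0,-x_i\}\\
\text{subject to}\quad &x_i=\alpha+\beta\sigma_i\quad(i<n),\qquad x_n=\alpha-1 .
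\end{aligned}\tag{2.1}
$$
The parameters $\alpha,\beta$ are to be eliminated, leaving $n-2$ independent equations in $x$. Any two variables may be nonbasic, so there are $\binom n2$ bases. After each $x_i$ is rescaled by $w_i$, (2.1) is just the phase-one problem of [9, Section 4] for $n$ inequalities in two unknowns.

The optimal value is $0$. At the *origin* $\alpha=\beta=0$ the objective is $1$, and every variable except $x_n$ lies at its breakpoint. The rest of this section concerns iterations at the origin. An item is *on* if its slope is $-w_i$, and *off* if its slope is $0$. The anchor is always on.

Suppose that $f$ and $p$ are nonbasic and that $p$ enters. Call $f$ the *fulcrum*, and count it as off. The direction is either
$$z_i=\sigma_f-\sigma_i\quad(\textit{right})\qquad\text{or}\qquad z_i=\sigma_i-\sigma_f\quad(\textit{left}).$$
Define the *torque*
$$\tau=\sum_{i\text{ on}}w_i(\sigma_i-\sigma_f).$$
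The definitions of Section 1 then take the following form, for items other than the anchor.

| Direction | Nominal rate | An item has the correct status when |
|---|---|---|
| right | $\tau$ | it is on if and only if it lies right of the fulcrum |
| left | $-\tau$ | it is on if and only if it lies left of the fulcrum |

### From one fulcrum to the next

A *right* or *left sweep* about $f$ begins when $p$ has been selected and given its correct status. The sweep *tips at* the item $g=i_h$ if $D_{h-1}<0<D_h$. In other words, when wrong items are corrected in numerical order, the correction of $g$ strictly reverses the sign of the torque. The sweep is *clear* if $i_1,\dots,i_{h-1}$ are all numbered below $f$. It is automatically clear when $g$ is numbered below $f$.

**Property 2.** *Suppose that a sweep about $f$ tips at $g$, and that either the sweep is clear or the long form is in use. After one or more degenerate iterations, the nonbasic items are $f$ and $g$. The basic items numbered below $g$ then have their correct statuses for this sweep, and those numbered above $g$ are unchanged.*

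*At that point $f$ is the only eligible item. It enters with status off, and begins a sweep about $g$. The new sweep is right if $\sigma_g>\sigma_f$, and left otherwise.*

**Proof.** Since $D_s\ge D_h>0$, the iteration is degenerate, and the permitted leaving items are $i_1,\dots,i_h$. The long form chooses $g$ at once.

Suppose instead that the sweep is clear and that some $i_j$ with $j<h$ leaves. Its nominal rate in the same direction is $D_j<0$. It is numbered below $f$, so it enters at the next iteration. The situation is then as before, with the wrong items $i_{j+1},\dots,i_s$ remaining. Thus $g$ eventually leaves, and the statuses are as stated.

The two nominal rates of $g$ are now $D_h$ and $-D_{h-1}$. Both are positive, so $g$ is ineligible.

Let $S$ be the set of basic items that are on. The torques of $S$ and of $S\cup\{g\}$ about $\sigma_f$ have opposite signs. Hence for some $0<\kappa<1$,
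$$\sum_{i\in S}w_i(\sigma_i-\sigma_f)+\kappa w_g(\sigma_g-\sigma_f)=0 .$$
It follows that
$$\sum_{i\in S}w_i(\sigma_i-\sigma_g)=\Big(\kappa w_g+\sum_{i\in S}w_i\Big)(\sigma_f-\sigma_g).$$
If $\sigma_g>\sigma_f$, this torque is negative, and off is the correct status of $f$ in a right sweep about $g$. So $f$ is eligible in that direction. The case $\sigma_g<\sigma_f$ is symmetric. □

## 3. Repetition

The counter has $r$ levels of ten items each. Each level makes all of the lower levels run twice. During the first run of the levels below $k$, a middle item $M_k$ is on. Turning it off begins a series of sweeps that restores the lower levels for their second run.

The difficulty is that the lower levels respond to very small changes of torque, whereas $M_k$ must be large enough to restore them. It is overcome by leaving two items $Y_k$ and $Z_k$ on in place of $M_k$, one on each side of it. Their weights are chosen so that the lower levels experience the same torque, to first order, in both runs.

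### The construction

Fix $r\ge1$, and write $t_k=10^k$. Set $\lambda_r=3$ and $\rho_r=0$, and define
$$\lambda_{k-1}=\lambda_k+3t_k+3,\qquad \rho_{k-1}=\rho_k+6t_k+3\qquad(k=r,\dots,1).$$
Let $\mu=\rho_0+1$ and $\delta_k=\mu-\rho_{k-1}$. Since $\delta_k=1+\sum_{1\le j<k}(6t_j+3)$,
$$1\le\delta_k\le t_k-1. \tag{3.1}$$

*Level* $k$ consists of the following items, numbered consecutively in the order shown. The parameter $\varepsilon>0$ is small.

| Item | Position | Weight |
|---|---|---|
| $H_k$ | $3-\varepsilon\mu/2-(2k-1)\varepsilon^2$ | heavy |
| $Z_k$ | $3-\varepsilon(\rho_{k-1}-1)/2$ | $t_k\varepsilon$ |
| $X_k$ | $3-\varepsilon\mu/2-2k\varepsilon^2$ | heavy |
| $Q_k$ | $2+(2k-1)\varepsilon^2$ | $t_k\varepsilon$ |
| $V_k$ | $3-\varepsilon(\rho_{k-1}-2)/2$ | $\varepsilon$ |
| $G_k$ | $\varepsilon(\lambda_{k-1}-4)-\varepsilon^2$ | heavy |
| $Y_k$ | $\varepsilon(\lambda_k-1)$ | $(2t_k+1)\varepsilon$ |
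| $C_k$ | $2+2k\varepsilon^2$ | heavy |
| $U_k$ | $\varepsilon(\lambda_{k-1}-4)$ | $\varepsilon$ |
| $M_k$ | $1+k\varepsilon^2$ | $3t_k\varepsilon$ |

The same formulas define three further items $Y_0$, $H_{r+1}$ and $V_{r+1}$. One more item, $R$, has position $6$ and weight $1$. The complete numbering is
$$R,\ \ Y_0,\ \ \text{level }1,\ \dots,\ \text{level }r,\ \ H_{r+1},\ \ V_{r+1},\ \ \text{anchor},$$
so that $n=10r+5$. The items $R$ and $Y_0$ are regarded as level $0$.

A *heavy* item numbered $i$ has weight $10^i$. It thus outweighs all lower-numbered heavy items together by a factor of more than $9$. Items whose weights are multiples of $\varepsilon$ are *light*.

For small $\varepsilon$, the items lie along the beam in the order
$$
\begin{gathered}
0<Y_r<G_r<U_r<Y_{r-1}<\dots<Y_1<G_1<U_1<Y_0\\
<M_1<\dots<M_r<Q_1<C_1<\dots<Q_r<C_r\\
<H_{r+1}<X_r<H_r<\dots<X_1<H_1\\
<Z_1<V_1<\dots<Z_r<V_r<V_{r+1}<R .
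\end{gathered}\tag{3.2}
$$
The words "left" and "right" will always refer to this order, and "below" and "above" to the numbering. Estimates are taken as $\varepsilon\to0$ with $r$ fixed. A sufficient value of $\varepsilon$ is given in the proof of Theorem 1.

### Moments

The *site* $\sigma_i^0$ of an item is its position at $\varepsilon=0$. Define two moments, summing over the light items that are on:
$$L_0=\varepsilon^{-1}\sum w_i\,\sigma_i^0,\qquad L_3=\varepsilon^{-1}\sum w_i\,(3-\sigma_i^0).$$
Suppose that every heavy item that is on lies within $O(\varepsilon^2)$ of the fulcrum. Then
$$\tau=(L_0-a)\varepsilon+O(\varepsilon^2)\quad\text{if $R$ is off and }\sigma_f=a\varepsilon+O(\varepsilon^2), \tag{3.3}$$
$$\tau=(a-L_3)\varepsilon+O(\varepsilon^2)\quad\text{if $R$ is on and }\sigma_f=3-a\varepsilon/2+O(\varepsilon^2). \tag{3.4}$$
The term in $a$ comes from the anchor in (3.3), and from the anchor and $R$ together in (3.4).

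Level $j$ is in its *first state* if exactly $V_j,U_j,M_j$ are on, and in its *second state* if exactly $Z_j,V_j,Y_j$ are on. In either state it contributes $3t_j+3$ to $L_0$ and $6t_j+3$ to $L_3$.

The items are *set above* $k$ if each of the levels $k+1,\dots,r$ is in one of these states, $H_{r+1}$ is off, and $V_{r+1}$ is on. No heavy item above level $k$ is then on. The items above level $k$ contribute exactly $\lambda_k$ to $L_0$ and $\rho_k$ to $L_3$, whichever states occur.

### Calls and returns

For $0\le k\le r$, two events are distinguished. In each of them the items must be set above $k$.

* A *$k$-call* is the beginning of a right sweep about $H_{k+1}$ or $X_{k+1}$, with $C_k,U_k,M_k$ on. For $k=0$, it is $Y_0$ that must be on.
* A *$k$-return* is the beginning of a left sweep about $Y_k$, with $C_k,U_k,M_k$ off if $k\ge1$.

**Property 3.** *For sufficiently small $\varepsilon$, every $k$-call leads to a $k$-return after $12\cdot2^k-11$ sweeps, all of them clear. The statuses above level $k$ are unchanged. If $k\ge1$, two $(k-1)$-calls occur on the way, one about $X_k$ and one about $H_k$.*

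**Proof.** For $k=0$, consider the torque once $R$ is on. By (3.4), its leading term is $(\mu-\rho_0-9)\varepsilon=-8\varepsilon$ with $Y_0$ on, and $\varepsilon$ with $Y_0$ off. The sweep tips at $Y_0$, which is below the fulcrum. Property 2 gives a $0$-return.

For $k\ge1$, the sweeps are those in the following table. Omitted subscripts are $k$, and $w$ denotes the weight of the tipping item. "Before" is the leading term of the torque when all items below the tipping item are correct. "After" is the leading term when the tipping item has been corrected too. The last column lists the items of level $k$ that are on when the next sweep begins.

| | Fulcrum | Sweep | Tips at | Before | After | Then on |
|---|---|---|---|---|---|---|
| 1 | $H_{k+1}$ or $X_{k+1}$ | right | $C$ | $-w$ | $\delta\varepsilon$ | $H\,Z\,X\,V\,U\,M$ |
| 2 | $C$ | left | $X$ | $\ge\frac79w-2$ | $\le-2$ | $V\,U\,M$ |
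| | $(k-1)$-call about $X$ | | | | | $V\,U\,M$ |
| 3 | $Y_{k-1}$ | left | $V$ | $\varepsilon$ | $-2\varepsilon$ | $U\,M$ |
| 4 | $V$ | right | $U$ | $-2\varepsilon$ | $\varepsilon$ | $M$ |
| 5 | $U$ | left | $M$ | $\varepsilon$ | $(1-3t)\varepsilon$ | $G\,Y$ |
| 6 | $M$ | right | $G$ | $\le4-\frac79w$ | $\ge4$ | $H\,Z\,X\,Q\,V\,Y$ |
| 7 | $G$ | left | $X$ | $3w$ | $(4-t)\varepsilon$ | $Q\,V\,Y$ |
| 8 | $X$ | right | $Q$ | $(\delta-t)\varepsilon$ | $\delta\varepsilon$ | $H\,Z\,V\,Y$ |
| 9 | $Q$ | left | $H$ | $\ge\frac79w-2$ | $\le-2$ | $Z\,V\,Y$ |
| | $(k-1)$-call about $H$ | | | | | $Z\,V\,Y$ |
| 10 | $Y_{k-1}$ | left | $Z$ | $\varepsilon$ | $(1-3t)\varepsilon$ | $V\,Y$ |
| 11 | $Z$ | right | $Y$ | $-\varepsilon$ | $(6t+2)\varepsilon$ | $V$ |

In every row the tipping item is on, and its correct status is off. The two torques have opposite signs, by (3.1) and because $t\ge10$ and every heavy weight is at least $10^3$. The directions and the last column follow from (3.2) and Property 2. It remains to verify the torques, the two calls, and clearness.

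*Sweeps 1 and 8.* After correction, the items on below the tipping item are $R$ and items at site $3$. The heavy ones among them are of types $H$ and $X$, and lie within $O(\varepsilon^2)$ of the fulcrum. With the tipping item off, level $k$ contributes $6t+3$ to $L_3$, through $U$ and $M$ in sweep 1 and through $Y$ in sweep 8. So $L_3=\rho_{k-1}$, and (3.4) with $a=\mu$ gives $\delta\varepsilon$. Having the tipping item on adds $-w$ in sweep 1 and $-t\varepsilon$ in sweep 8, to leading order.

*Sweeps 2 and 9.* The fulcrum has site $2$, and $R$ is turned off. To order one, the anchor contributes $-2$ and the tipping item contributes $w$. The other heavy items that are on lie below the tipping item and have site $0$ or $2$. Their total contribution is between $-2w/9$ and $0$. This gives both entries.

The items $C_{k-1},U_{k-1},M_{k-1}$ (or $Y_0$, if $k=1$) lie left of the fulcrum and below the tipping item, so they are turned on. Level $k$ is left in its first state by sweep 2, and in its second state by sweep 9. Each sweep is therefore followed by a $(k-1)$-call. By induction the call leads to a $(k-1)$-return, which begins sweep 3 or sweep 10.

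*Sweeps 3 and 10.* Every item below the tipping item, other than the fulcrum, lies right of $Y_{k-1}$ and is off after correction. Formula (3.3) applies with $L_0=\lambda_{k-1}$ and $a=\lambda_{k-1}-1$. Turning $V$ off lowers $L_0$ by $3$, and turning $Z$ off lowers it by $3t$.

*Sweeps 4 and 11.* After correction, the only items on below the tipping item are $R$ and, in sweep 11, $V$. Formula (3.4) applies with $L_3=\rho_{k-1}$, and with $a=\rho_{k-1}-2$ and $a=\rho_{k-1}-1$ respectively. Turning $U$ off lowers $L_3$ by $3$, and turning $Y$ off lowers it by $6t+3$.

*Sweep 5.* The only items below $M$ and left of $U$ are $G$ and $Y$, and $G$ lies at distance $\varepsilon^2$ from the fulcrum. Formula (3.3) applies with $L_0=\lambda_k+3t$ and $a=\lambda_{k-1}-4=\lambda_k+3t-1$. Turning $M$ off lowers $L_0$ by $3t$.

*Sweep 6.* The fulcrum has site $1$. To order one, the anchor and $R$ contribute $4$, and $G$ contributes $-w$. The other heavy items that are on lie below $G$ and have site $2$ or $3$. They contribute between $0$ and $2w/9$.

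*Sweep 7.* All items below $X$ are turned off. While $X$ is on, it gives the leading term $3w$. Once it is off, (3.3) applies with $L_0=\lambda_k+2t+3$ and $a=\lambda_k+3t-1$.

*Clearness.* In sweeps 1, 2, 6, 7 and 9, the tipping item is below the fulcrum. In sweeps 5 and 8, it immediately follows the fulcrum. In the remaining sweeps, every item numbered between the two is already correct:

* In sweeps 3 and 10, these items are among $C_{k-1},U_{k-1},M_{k-1},H,Z,X,Q$. They are off and lie right of the fulcrum.
* In sweep 4, they are $G,Y,C$, which are off and lie left of the fulcrum.
* In sweep 11, $X,Q,G$ are off and lie left of the fulcrum, while $V$ is on and lies right of it.

No sweep tips above level $k$, so no status above level $k$ changes. The number of sweeps satisfies $N_0=1$ and $N_k=2N_{k-1}+11$, whence $N_k=12\cdot2^k-11$. □

### The length of a stall

The counter can be started with every basic variable carrying its left-hand slope.

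**Theorem 1.** *For every $r\ge1$ there is a program (2.1) with $n=10r+5$ variables, whose data are rationals of $O(n)$ digits each, and a starting basis with the following property. If every basic variable initially carries its left-hand slope, then Rule I stalls at a nonoptimal solution for at least $12\cdot2^r-11$ iterations, and visits one basis at least $2^{r-1}$ times. This holds for all choices of leaving variable in step 3, the slopes passed over being corrected.*

**Proof.** Let $R$ and $H_{r+1}$ be nonbasic, and let every basic item be on. In a right sweep about $H_{r+1}$, the correct status of $R$ is on. To order one, $R$ balances the anchor, no heavy item contributes positively, and $C_r$ contributes negatively. The torque is thus negative, and $R$ is eligible. Being item $1$, it is selected, and an $r$-call begins.

Properties 2 and 3 now give the number of iterations. There are $2^{r-1}$ occurrences of a $0$-call about $X_1$. Each leads to the basis whose nonbasic items are $X_1$ and $Y_0$.

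It remains to fix $\varepsilon$. Every torque and every difference of positions is a polynomial in $\varepsilon$. The absolute values of its coefficients sum to at most $2n\cdot10^{n}\cdot10^{r+2}\le10^{2n}$. Every sign used above is that of a lowest-order coefficient of magnitude at least $\frac12$. Hence $\varepsilon=10^{-3n}$ suffices. □

Together with Property 1, this determines the dimension at which exponential stalling begins.

**Theorem 2.** *For either the short or the long form of Rule I, the greatest length of a stall on P-LPs with $n$ variables is at most $n-1$ in dimension $1$, and is $2^{\Theta(n)}$ in every fixed dimension $d\ge2$.*

**Proof.** The upper bounds follow from Property 1. For the lower bound, add $d-2$ nonbasic variables to the program of Theorem 1, each with a zero column and objective term $|x_i|$. They are never eligible. Any sufficiently large $n$ can then be reached by adding at most nine basic variables, each fixed by its own equation $x_i=1$. □

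Under the long form, each sweep is a single iteration, and Property 2 shows that only one variable is eligible after it. Thus if the algorithm is started at the end of the first sweep, the exponential stall occurs under *every* rule for selecting the entering variable.

The lexicographic rule, by contrast, strictly reduces a perturbed objective at each iteration [9, Property 3]. It solves any program (2.1) in fewer than $\binom n2$ iterations.

### Fitting a straight line

The example transfers to a standard application of piecewise-linear programming.

**Property 4.** *The stall of Theorem 1 also occurs in fitting a straight line to $n$ points by weighted least absolute deviations, with all but one of the points collinear.*

**Proof.** Put $W=2+\sum_{i<n}w_i$ and $\sigma^*=W^{-1}\sum_{i<n}w_i\sigma_i$. Take the points $(\sigma_i,0)$ with weights $w_i$, for $i<n$, and the point $(\sigma^*,1)$ with weight $W$. The objective is
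$$\sum_{i<n}w_i|\alpha+\beta\sigma_i|+W|\alpha+\beta\sigma^*-1| ,$$
and the variables are the $n$ residuals.

For $i<n$, let the slope $c_i\in\{-w_i,0\}$ correspond to the new slope $2c_i+w_i$. At the origin the last residual has slope $-W$. Any affine function $z(\sigma)$ satisfies
$$\sum_{i<n}w_iz(\sigma_i)-Wz(\sigma^*)=-2z(0).$$
So every rate $D_j$ at the origin is exactly doubled, and all of the selections are the same. □

The usual linear programming formulation splits each residual into its positive and negative parts. Let the two parts be numbered consecutively, in the order of the residuals. A slope then records which part is basic, and the other part has positive reduced cost. The degenerate iterations of the short form are therefore those of Bland's original rule. That rule is consequently exponential for weighted straight-line fitting as well.

## 4. Prediction

The counter runs through all combinations of the states of its levels. Small changes in the weights can make it test a subset sum at each combination, an idea used by Disser and Skutella [6] for network algorithms.

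The long form permits more, because its sweeps need not be clear. A return can be made to pass over an entire level, and so can report a truth value upward. This section uses such returns to prove a two-dimensional counterpart of Fearnley and Savani's theorem [8] that the solution found by Dantzig's rule is PSPACE-complete to determine.

### A quantified subset sum

Given an even $r\geq 2$ and nonnegative integers $a_1,\dots,a_r,T$ in binary, it is PSPACE-complete to decide whether
$$\forall s_r\,\exists s_{r-1}\cdots\forall s_2\,\exists s_1:\quad \sum_k a_ks_k=T, \tag{4.1}$$
where each $s_k$ ranges over $\{0,1\}$. This is the subset-sum game of Fearnley and Jurdziński [7, Lemma 2], whose proof follows work of Travers. Their players choose from pairs of numbers. The form (4.1) results from subtracting the smaller member of each pair from both members and from the target.

Define statements $\Phi_k$, depending on $s_{k+1},\dots,s_r$, as follows. The statement $\Phi_0$ says that $\sum_k a_ks_k=T$. For $k\geq1$, $\Phi_k$ says that $\Phi_{k-1}$ is false for both values of $s_k$. Since $r$ is even, $\Phi_r$ is (4.1).

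### The modified counter

Let $\eta=1/\bigl(12(1+T+\sum_ka_k)\bigr)$ and $\lambda_{r+1}=0$. Make three changes to the construction of Section 3.

(a) Give $U_k$ the weight $(1+\eta a_k)\varepsilon$.

(b) Move $Y_k$ to the position $\varepsilon(\lambda_{k+1}-1)$, for $1\le k\le r$.

(c) Replace $Y_0$ by the following three light items, numbered in the order shown. The heavy weights remain as they were.

| Item | Position | Weight |
|---|---|---|
| $E_1$ | $\varepsilon(\lambda_0-1)$ | $\varepsilon$ |
| $E_2$ | $\varepsilon(\lambda_1-1)$ | $\eta\varepsilon$ |
| $E_3$ | $\varepsilon(\lambda_0-1)+\varepsilon^2$ | $\bigl(\frac13-\eta(T+\frac12)\bigr)\varepsilon$ |

Read the first state of level $j$ as $s_j=1$, and the second as $s_j=0$. When the items are set above $k$, those above level $k$ still contribute $\lambda_k$ to $L_0$. Their contribution to $L_3$ becomes $\rho_k+3\eta\sum_{j>k}a_js_j$.

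Calls are defined as before, except that a $0$-call requires $E_1,E_2,E_3$ to be on. A *$k$-exit* is the beginning of a left sweep about an item of type $E$ or $Y$ at position $\varepsilon(\lambda_k-1)+O(\varepsilon^2)$, with the items set above $k$. For $k=r+1$, the last condition is dropped.

**Property 5.** *Under the long form, and for sufficiently small $\varepsilon$, a $k$-call leads to a $(k+1)$-exit if $\Phi_k$ is true, and to a $k$-exit if $\Phi_k$ is false. The statuses above level $k$ are unchanged.*

**Proof.** For $k=0$, write $S=\sum_j a_js_j$. With $R$ on, formula (3.4) gives the following coefficients of $\varepsilon$ in the torque.

| Items still on | Coefficient |
|---|---|
| $E_1,E_2,E_3$ | less than $-2$ |
| $E_2,E_3$ | $3\eta(T-S-\frac12)$ |
| $E_3$ | $3\eta(T-S+\frac12)$ |
| none of the three | $1-3\eta S>\frac34$ |

The sweep tips at $E_1$, $E_2$ or $E_3$ according as $S<T$, $S=T$ or $S>T$. By Property 2, a $1$-exit follows if $S=T$, and a $0$-exit otherwise.

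For $k\ge1$, the table in Property 3 remains valid in sign, with $(k-1)$-exits supplying the fulcrums of sweeps 3 and 10. There are three points to check.

First, change (a) affects the displayed terms only through $L_3$, which it alters by less than $\frac14$. Every displayed coefficient has magnitude at least $1$.

Second, the items changed by (b) and (c) are light and have site $0$. They lie left of every fulcrum at another site, as before, and $Y_k$ still lies left of $U_k$. In sweeps 3, 5, 7 and 10, those below level $k$ may receive different statuses than before. There, however, they contribute only $O(\varepsilon^2)$ to the torque, and the next sweep turns them off.

Third, the fulcrum of a $(k-1)$-exit lies within $O(\varepsilon^2)$ of the former position of $Y_{k-1}$. Sweeps 3 and 10 therefore still turn off $R$ and every heavy item below the tipping item. They may no longer be clear, but Property 2 does not require clearness of the long form.

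Sweeps 1 and 2 thus lead to a $(k-1)$-call with $s_k=1$. If $\Phi_{k-1}$ is true there, induction gives a $k$-exit. This is the required outcome, since $\Phi_k$ is then false.

Otherwise a $(k-1)$-exit occurs, and sweeps 3–9 lead to a $(k-1)$-call with $s_k=0$. If $\Phi_{k-1}$ is true there, a $k$-exit again follows. In the remaining case $\Phi_k$ is true, and sweeps 10 and 11 lead to a left sweep about $Y_k$. By (b), this is a $(k+1)$-exit. □

### The solution returned

The two possible outcomes of the $r$-call send the algorithm to different optimal solutions.

**Theorem 3.** *Let the long form of Rule I be used, with any fixed deterministic polynomial-time rule for completing nondegenerate steps from the current basis and slopes. Given a program (2.1) with rational data, together with a starting basis and slopes, it is PSPACE-complete to decide whether the optimal solution returned has $\beta>0$.*

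**Proof.** The algorithm terminates, and can be simulated by storing only the current basis and slopes. The problem therefore lies in PSPACE.

For hardness, construct the modified counter, which has $n=10r+7$ items. Every sign required is that of a lowest-order coefficient of magnitude at least $\eta$. The estimate in Theorem 1 shows that $\varepsilon=\eta\,10^{-3n}$ suffices, so the construction takes polynomial time. Start as in Theorem 1, with an $r$-call.

Suppose that (4.1) is true. By Property 5 a left sweep begins about $Y_r$, which now lies at $-\varepsilon$ and is the leftmost item. With all slopes corrected, only the anchor is on, so the true rate is $-\varepsilon$. The step is nondegenerate. The only breakpoint along its ray is that of the anchor, which is reached at
$$(\alpha,\beta)=(1,\,1/\varepsilon).$$
All basic variables are then positive and have slope zero. The algorithm stops.

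Suppose instead that (4.1) is false. Then an $r$-exit occurs, with its fulcrum at $2\varepsilon$. Once the items below $V_{r+1}$ are correct, (3.3) applies with $L_0=3$ and $a=2$. Turning $V_{r+1}$ off changes the leading term of the torque from $\varepsilon$ to $-2\varepsilon$. So the sweep tips at $V_{r+1}$, and a right sweep begins about its position $3+\varepsilon$.

Only $R$ lies farther right, and the true rate is $6-2(3+\varepsilon)<0$. A nondegenerate step follows, to the anchor's breakpoint at $\alpha=1$, $\beta=-1/(3+\varepsilon)$. There $R$ is the only basic variable with a nonzero slope. The anchor's two nominal rates, per unit change, are
$$\frac{3-\varepsilon}{3+\varepsilon}\qquad\text{and}\qquad 1-\frac{3-\varepsilon}{3+\varepsilon},$$
and both are positive. The only eligible move is to raise $V_{r+1}$, which increases $\beta$ with $\alpha$ fixed. The first breakpoint reached is that of $R$, at
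$$(\alpha,\beta)=(1,\,-1/6).$$
The objective is zero there, so the step can go no farther. All basic slopes are again zero, and the algorithm stops.

Thus the solution returned has $\beta>0$ exactly when (4.1) is true. □

The constructions of this paper choose the numbering of the variables, and use weights that span an exponential range. They do not decide how Rule I behaves under a random numbering or on data of polynomial magnitude. Nor do they cover a variant that passes over wrong slopes without correcting them. Theorem 3 has been proved only for the long form.
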